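# A CRAMÉR–WOLD THEOREM FOR UNIFORM CONVERGENCE OVER CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Let $Q$ agree with a distribution $P$ to within $\delta$ on every half-space in $R^k$, $k\ge2$. The largest possible disagreement on a convex set tends to zero with $\delta$ if and only if $P$ satisfies the condition of Eddy and Hartigan. It has exact order $\delta^{2/(k+1)}$ when $P$ has a continuous density which is $O(|x|^{-k-a})$ for some $a>0$. Suppose instead that $P$, singular or not, has uniformly Hölder projections and tails bounded by a power. Then at $\delta=1/n$ the disagreement is at most a multiple of $\log^2n$ times the expected largest proportion of $n$ sample points in convex position. In the plane this determines the best Hölder exponent for every such $P$.

## 1. Introduction

If an approximation $Q$ to a distribution $P$ is accurate on all convex sets at once, it may replace $P$ in the search for a convex density contour. Often it is known only that the one-dimensional projections of $Q$ are close to those of $P$. The question is how much accuracy is lost in passing from half-spaces to convex sets.

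Cramér and Wold (1936) showed that convergence of all projections implies weak convergence. By results of Ranga Rao (1962) and of Billingsley and Topsøe (1967), weak convergence to $P$ forces uniform convergence over convex sets exactly when their boundaries are $P$-null. Eddy and Hartigan (1977) found that empirical distributions need less. They converge uniformly over convex sets with probability 1 if and only if

**(F)** $P=\sum\alpha_iP^i$, where each $P^i$ lives on a flat $F_i$, and no convex subset of $F_i$ has a relative boundary of positive $P^i$-probability.

They remarked that weak convergence is therefore not quite the right notion for this problem. For related work see Elker, Pollard and Stute (1979).

Let $\omega_P(\delta)$ be the largest error on a convex set made by any $Q$ whose errors on half-spaces are at most $\delta$. This paper proves three results about $\omega_P$, for $k\ge 2$.

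The first, and simplest, is that $\omega_P(\delta)\to0$ as $\delta\to0$ if and only if (F) holds. Thus uniform convergence over half-spaces is the notion which matches the empirical theorem, and independence of the observations plays no further part.

The second is that $\omega_P(\delta)$ has exact order $\delta^{2/(k+1)}$ if $P$ has a bounded density which is $O(|x|^{-k-a})$, $a>0$, and is bounded away from zero on some ball. For example, a Berry–Esseen bound $\delta$, valid for every projection of a random vector against a nonsingular normal law, gives the bound $K\delta^{2/(k+1)}$ for all convex sets. Here $K$ depends only on $k$, and the exponent cannot be improved even for a single ellipsoid.

The third, and main, result needs no density. Let $L_n$ be the largest number of points in convex position in a sample of size $n$ from $P$; this is the statistic of Steele (1978) for the class of convex sets. If the projections of $P$ have uniformly Hölder distribution functions, and its tails are bounded by a power, then
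$$\omega_P(1/n)=O(\log^2n)\;EL_n/n .$$
In particular, any $Q$ which is correct to within $1/n$ on half-spaces is as accurate on convex sets as a sample of size $n$ is on average, apart from the factor $\log^2n$. In the plane there is a matching lower bound up to logarithms, so that the Hölder exponent of $\omega_P$ is determined by the growth of $EL_n$. For singular $P$ in three or more dimensions, the exponent is determined here only to within a factor 2.

Earlier quantitative forms of the Cramér–Wold theorem concern weaker distances. Hahn and Quinto (1985) used Sobolev estimates for the Radon transform. Bobkov and Götze (2024) treated the Kantorovich distance, with exponent $2/(k+2)$ for bounded supports. Zaitsev (1994) showed that no bound holds uniformly in $P$, even for quadrants in the plane. With boxes in place of half-spaces and $P$ uniform on a cube, the classical exponent is $1/k$ (Niederreiter and Wills, 1975).

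The proofs rest on affine invariance. A smooth bump on an ellipsoid, however thin, is an integral of half-spaces with bounded total weight. The interior and exterior of a convex set are divided into such bumps by means of the regions of Macbeath (1952). Regions of equal volume are essentially in convex position, so a sample can occupy only about $L_n$ of them. The geometry comes from the cap coverings of Ewald, Larman and Rogers (1970) and of Bárány and Larman (1988). The versions needed are proved below.

## 2. Uniform convergence from half-spaces

Throughout $k\ge2$. The letter $K$ denotes positive constants depending only on $k$, and $K'$ denotes constants which may depend on other stated parameters. The volume of $A$ is $|A|$, the euclidean distance from $x$ to $A$ is $\rho(x,A)$, and $P\phi=\int\phi\,dP$. The empirical distribution of a sample $X_1,\dots,X_n$ from $P$ is $P_n$.

With $H$ ranging over closed half-spaces and $C$ over Borel convex sets, put
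$$d(P,Q)=\sup_H|P(H)-Q(H)|,\qquad \Delta(P,Q)=\sup_C|P(C)-Q(C)|,$$
$$\omega_P(\delta)=\sup\{\Delta(P,Q): d(P,Q)\le\delta\}.$$
Open half-spaces give the same $d$. All three quantities are unchanged by invertible affine maps.

Two inequalities of Vapnik and Chervonenkis will be used; see Boucheron, Bousquet and Lugosi (2005). For every $P$ and $n\ge2$, with probability at least $1-1/(2n)$,
$$d(P,P_n)\le K(\log n/n)^{1/2},\tag{1}$$
and, when $k=2$, there is an absolute constant $K_0$ such that on the same event
$$P_n(T)\le2P(T)+K_0\log n/n\quad\text{for all triangles }T.\tag{2}$$
Also $d(P,P_n)\to0$ with probability 1.

**LEMMA 1.** *If $F$ is a flat and $H$ is a closed half-space or $R^k$, then $|P(F\cap H)-Q(F\cap H)|\le2d(P,Q)$.*

PROOF. Assume $F\ne R^k$, and let $\nu=P-Q$. Choose $f$ from a nonsingular normal law on the space of affine functions vanishing on $F$. For each $x\notin F$, $f(x)\neq0$ almost surely. By Fubini's theorem there is a nonconstant $f$ for which $\{f=0\}-F$ is null for both $P$ and $Q$.

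Write $H=\{g\ge0\}$ with $g$ affine. As $t\to\infty$, the indicator of the half-space $\{tf+g\ge0\}$ tends to that of $\{f>0\}\cup(\{f=0\}\cap H)$. Hence $|\nu\{f>0\}+\nu(F\cap H)|\le d(P,Q)$. Since also $|\nu\{f>0\}|\le d(P,Q)$, the lemma follows. ∎

**THEOREM 1.** *$\lim_{\delta\to0}\omega_P(\delta)=0$ if and only if $P$ satisfies* (F).

PROOF. If $\omega_P(\delta)\to0$, then $\Delta(P,P_n)\le\omega_P(d(P,P_n))\to0$ with probability 1. So (F) holds, by the necessity part of the theorem of Eddy and Hartigan.

Conversely assume (F), with $\alpha_i>0$, and merge components so that the $F_i$ are distinct. A proper subflat of $F_i$ lies in the relative boundary of a half of $F_i$, and so is $P^i$-null. For $i\le m$ let
$$S_{im}=F_i-\bigcup\{F_j: j\le m,\ F_j\not\supset F_i\}.$$
For fixed $m$ these sets are disjoint, and $P^i(S_{im})=1$. By inclusion and exclusion and Lemma 1,
$$|P(S_{im}\cap H)-Q(S_{im}\cap H)|\le2^md(P,Q).\tag{3}$$

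Suppose $d(P,Q_n)\to0$. Let $m=m(n)$ increase to the number of components, finite or infinite, so slowly that $2^md(P,Q_n)\to0$. Let $Q_n^i$ be the restriction of $Q_n$ to $S_{im}$. The restriction of $P$ to $S_{im}$ exceeds $\alpha_iP^i$ by a measure of mass at most $\sum_{j>m}\alpha_j$. By (3) and the Cramér–Wold theorem, $Q_n^i\to\alpha_iP^i$ weakly in $F_i$, for each fixed $i$.

The boundary in $F_i$ of every convex subset is $P^i$-null, so by Ranga Rao's theorem this convergence is uniform over convex sets. For fixed $I$, the mass of $Q_n-\sum_{i\le I}Q_n^i$ tends to $\sum_{i>I}\alpha_i$. Therefore $\limsup\Delta(P,Q_n)\le2\sum_{i>I}\alpha_i$, which is arbitrarily small. ∎

## 3. Partitions adapted to a convex set

A *bump* is a smooth function $\phi$ such that, for some invertible affine map $T$, the function $\phi\circ T$ vanishes outside the unit ball and has all derivatives of order at most $k+2$ bounded by $K$. The following representation is of the kind used by Barron (1993).

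**LEMMA 2.** *If $\phi$ is a bump, then $|P\phi-Q\phi|\le Kd(P,Q)$.*

PROOF. By affine invariance take $T$ to be the identity. The Fourier transform $\hat\phi(\xi)$ and its gradient are then bounded by $K(1+|\xi|)^{-k-2}$. Inversion in polar coordinates gives
$$\phi(x)=\int_{|u|=1}g_u(u\cdot x)\,du,\qquad g_u(t)=(2\pi)^{-k}\int_0^\infty e^{ist}\hat\phi(su)s^{k-1}\,ds .$$
The Fourier transform of $g_u'$ is a constant multiple of $s_+^k\hat\phi(su)$. This function and its derivative have $L^2$ norms at most $K$. Hence $\int(1+t^2)|g_u'(t)|^2dt\le K$, and so $\int|g_u'|\le K$. Since $g_u(-\infty)=0$,
$$\phi(x)=\int_{|u|=1}\int g_u'(t)\,1\{u\cdot x\ge t\}\,dt\,du .$$
Now integrate with respect to $P-Q$. ∎

The next lemma is the usual partition of unity for a slowly varying metric (Hörmander, 1983, Section 1.4).

**LEMMA 3.** *To each $x$ in an open set $\Omega$ attach a bounded open convex set $M_x$, symmetric about $0$, with $x+M_x\subset\Omega$. Suppose that*
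$$\tfrac13M_x\subset M_y\subset3M_x\quad\text{whenever }y\in x+\tfrac14M_x.\tag{4}$$
*Then there are points $x_i$ and bumps $\phi_i\ge0$ with $\sum\phi_i=1_\Omega$ such that, writing $M_i=M_{x_i}$, the sets $x_i+\frac1{80}M_i$ are disjoint and $\phi_i$ vanishes outside $U_i=x_i+\frac14M_i$. The affine map belonging to $\phi_i$ has linear part of norm at most $K\operatorname{diam}M_i$.*

PROOF. Take a maximal family for which the sets $x_i+\frac1{80}M_i$ are disjoint. For $y\in\Omega$, the set $y+\frac1{80}M_y$ meets one of them. Then $M_y\subset9M_i$ by (4), so that $y\in x_i+\frac18M_i$.

If $U_j$ meets $U_i$, then $\frac19M_i\subset M_j\subset9M_i$ and $x_j+\frac1{80}M_j\subset x_i+3M_i$. Comparison of volumes shows that there are at most $K$ such $j$.

By John's theorem there is an affine map $T_i$ with $T_i(0)=x_i$ such that $T_i^{-1}(x_i+M_i)$ lies between the balls of radii $k^{-1/2}$ and $1$. Smooth the indicator of $x_i+\frac3{16}M_i$ in these coordinates with a fixed kernel of radius $k^{-1/2}/32$. The result is a bump $\beta_i\ge0$, equal to 1 on $x_i+\frac18M_i$ and supported in $U_i$. Put $\phi_i=\beta_i/\sum_j\beta_j$. On $U_i$ the denominator is at least 1 and has at most $K$ nonzero terms, and for each of these $T_j^{-1}T_i$ has linear part of norm at most $K$. So $\phi_i$ is a bump. ∎

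The lemma will be applied both inside and outside convex sets.

*The interior.* For $x$ in a bounded open convex set $G$, let $M(x,G)=\{v:x\pm v\in G\}$. Suppose $y=x+tv$ with $v\in M(x,G)$ and $0<t<1$. The identities $y=(1-t)x+t(x+v)$ and $x=[y+t(x-v)]/(1+t)$ give
$$(1-t)M(x,G)\subset M(y,G)\subset(1+t)M(x,G),\tag{5}$$
and, for every concave $f\ge0$ on $G$,
$$(1-t)f(x)\le f(y)\le(1+t)f(x).\tag{6}$$
In particular (6) holds for $f=\rho(\cdot,\partial G)$. By (5), Lemma 3 applies with $\Omega=G$ and $M_x=M(x,G)$.

*The exterior.* Let $C$ be bounded, convex and nonempty. Put $g=\rho(\cdot,C)$ and $C^s=\{g<s\}$. Since $g$ is convex, for $g(y)<s\le t$,
$$M(y,C^s)\subset M(y,C^t)\subset\frac{t-g(y)}{s-g(y)}\,M(y,C^s).\tag{7}$$
Take $\Omega=\{g>0\}$ and $M_x=M(x,C^{2g(x)})$. If $v\in M_x$, then $g(x+v)\ge2g(x)-g(x-v)>0$, so $x+M_x\subset\Omega$.

If $y\in x+\frac14M_x$, then (6) with $f=2g(x)-g$ gives $\frac34\le g(y)/g(x)\le\frac54$. By (7), $M_y$ lies between $\frac35$ and $\frac53$ times $M(y,C^{2g(x)})$. Together with (5) this proves (4), and Lemma 3 applies again.

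It remains to count the pieces. A *packing* of $G$ is a family of points $x_i\in G$ and symmetric open convex sets $M_i$, with $M_i\subset M(x_i,G)\subset3M_i$, for which the sets $x_i+\frac1{80}M_i$ are disjoint. As before $U_i=x_i+\frac14M_i$. A family of sets is *separated* if no point of any one of them lies in the convex hull of the union of the others.

Part (b) of the next lemma is close to a bound of Arya, da Fonseca and Mount (2017), and uses a device of Dudley (1974).

**LEMMA 4.** *Consider a finite packing of a bounded open convex set $G$.*

(a) *If the volumes $|M_i|$ are within a factor $2$ of one another, the sets $U_i$ can be divided into at most $K$ separated families.*

(b) *If $\operatorname{diam}G\le6$ and $\rho(x_i,\partial G)\ge h$ for all $i$, where $0<h\le1$, the packing has at most $Kh^{-(k-1)/2}$ members.*

PROOF. Let $c_i$ be the centroid of the polar body
$$B_i=\{\xi:\xi\cdot(y-x_i)\le1\text{ for all }y\in G\},$$
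and put $\ell_i(y)=1-c_i\cdot(y-x_i)$. Then $\ell_i\ge0$ on $G$. By Minkowski's theorem on centroids, $\xi\in B_i$ implies $c_i+(c_i-\xi)/k\in B_i$. Thus for $y\in G$ and $\xi\in B_i$,
$$1-(k+1)\ell_i(y)\le\xi\cdot(y-x_i)\le1 .$$
Consequently $G\cap\{\ell_i\le a\}\subset x_i+(k+1)aM(x_i,G)$ for every $a\ge1$.

If $\ell_i(x_j)\le7$, then $U_j\subset G\cap\{\ell_i\le9\}\subset x_i+KM_i$ by (6). Comparison of volumes gives, for each $i$,
$$\#\{j:\ \ell_i(x_j)\le7,\ |M_j|\ge\tfrac12|M_i|\}\le K.\tag{8}$$

(a) By (6), $U_i\subset\{\ell_i\le\frac54\}$. Draw an arrow from $i$ to $j\ne i$ if $U_j$ meets this set. Then $\ell_i(x_j)\le\frac53$ by (6), so by (8) at most $K$ arrows leave each $i$. Every subgraph therefore has a vertex of total degree at most $2K$, and the graph can be coloured with $2K+1$ colours. Within one colour, all $U_j$ with $j\ne i$ lie in the convex set $\{\ell_i>\frac54\}$, which misses $U_i$. So each colour is a separated family.

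(b) If $|c_i|\le1$, then $\ell_i\le7$ on $G$. Among such indices choose the one with least $|M_i|$; then (8) shows that there are at most $K$ of them.

For the other indices write $c_i=u_i/w_i$ with $|u_i|=1$. Then
$$u_i\cdot(y-x_i)\le w_i\quad\text{for all }y\in G,\tag{9}$$
and hence $h\le w_i<1$. Fix $w\le1$ and consider the indices with $w\le w_i<2w$. By (9), the point $z_i=x_i+u_i$ is within $2w$ of the boundary of the parallel set $G^1$. The $s$-neighbourhood of this convex surface has volume at most $Ks$ for $s\le4$. So the $z_i$ lie in at most $Kw^{-(k-1)/2}$ cubes of a grid whose cubes have diameter $2w^{1/2}$.

If $z_i$ and $z_j$ share a cube, then $4(u_i-u_j)\cdot(x_i-x_j)\le|z_i-z_j|^2\le4w$. Using (9) for $j$,
$$u_i\cdot(x_i-x_j)\le w+u_j\cdot(x_i-x_j)\le3w,$$
and therefore $\ell_i(x_j)\le4$. Apply (8) to the index with least $|M_i|$ in the cube; the cube contains at most $K$ of the $z_j$. Summation over $w=h,2h,4h,\dots$ completes the proof. ∎

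## 4. Distributions with densities

Part (a) of the next theorem holds for all distributions. It is a quantitative counterpart of the boundary condition of Billingsley and Topsøe.

**THEOREM 2.** (a) *If the Borel convex set $C$ lies in a ball of radius $R$, and $0<h\le R$, then*
$$|P(C)-Q(C)|\le P\{x:\rho(x,\partial C)\le h\}+K(R/h)^{(k-1)/2}\,d(P,Q).$$

(b) *If $P$ has a density bounded by $A(1+|x|)^{-k-a}$ with $a>0$, then $\omega_P(\delta)\le K'\delta^{2/(k+1)}$ for $0<\delta\le1$, where $K'$ depends only on $k$, $A$ and $a$.*

(c) *If $P$ dominates a positive multiple of Lebesgue measure on some ball, then $\omega_P(\delta)\ge c\,\delta^{2/(k+1)}$ for some $c>0$ and all small $\delta$.*

PROOF. (a) Let $C$ be a nonempty subset of the ball of radius 2 about $0$, and let $h\le1$. Take $G$ to be either the interior of $C$ or $C^h$. In the interior partition of $G$, add up those $\phi_i$ for which $U_i$ contains a point at distance at least $h$ from $\partial G$. For these, $\rho(x_i,\partial G)\ge4h/5$ by (6), so there are at most $Kh^{-(k-1)/2}$ terms by Lemma 4(b).

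The two choices of $G$ give functions $0\le\psi^-\le1_C\le\psi^+\le1$ which agree outside the strip $S=\{\rho(x,\partial C)\le h\}$. (If $C$ has no interior, $\psi^-=0$.) Let $\chi\ge0$ be a smooth function whose derivatives of order at most $k+2$ are bounded by $K$. Each $\chi\phi_i$ is a bump, because the $M_i$ have bounded diameter. Lemma 2, applied to the terms of $\chi\psi^\pm$, gives
$$|P(\chi1_C)-Q(\chi1_C)|\le P(\chi1_S)+Kh^{-(k-1)/2}d(P,Q).\tag{10}$$
Part (a) is the case $\chi=1$, after a change of scale making $R=1$.

(b) Let $\theta$ be a smooth nonincreasing function of $|x|$, equal to 1 for $|x|\le1$ and to 0 for $|x|\ge2$. Put $\chi_0=\theta$ and $\chi_j(x)=\theta(2^{-j}x)-\theta(2^{1-j}x)$ for $j\ge1$. Suppose $d(P,Q)\le\delta$, and let $J$ be the largest integer with $2^{-Ja}\ge\delta$.

For $j\le J$, change scale by the factor $2^{-j}$. Then $\chi_j$ is supported in the ball of radius 2, and the density of $P$ on its support is at most $K'2^{-ja}$. Apply (10) to the part of $C$ in this ball, with $h=(2^{ja}\delta)^{2/(k+1)}$. Since $|S|\le Kh$,
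$$|P(\chi_j1_C)-Q(\chi_j1_C)|\le K'\,2^{-ja(k-1)/(k+1)}\,\delta^{2/(k+1)} .$$
These bounds sum to at most $K'\delta^{2/(k+1)}$. The remaining weight $1-\theta(2^{-J}x)$ has $P$-integral at most $K'\delta$. By Lemma 2 the same is true of its $Q$-integral.

(c) After an affine map, $P$ dominates $c_0$ times Lebesgue measure on $\{|x|<2\}$. Choose a smooth function $f$, supported in $[-1,1]$, with
$$|f|\le c_0,\qquad\int_{-1}^0f\ne0,\qquad\int v^jf(v)\,dv=0\quad(0\le j<k).$$
The $k$th derivative of a suitable smooth function supported in $[-1,1]$ will do. For small $h$, let $\nu$ be the signed measure with density $f((|x|^2-1)/h)$. Then $P+\nu\ge0$.

The projection of $\nu$ on any unit direction has density
$$c_kh^{(k-1)/2}\,\Phi\Big(\frac{1-t^2}{h}\Big),\qquad\text{where}\quad\Phi(s)=\int_0^\infty f(v-s)\,v^{(k-3)/2}\,dv$$
and $c_k$ depends only on $k$. The function $\Phi$ vanishes for $s\le-1$ and is locally bounded. By Taylor's formula and the vanishing moments, $\Phi(s)=O(s^{(k-3)/2-k})$ as $s\to\infty$. Hence $|\Phi(s)|\le K'(1+|s|)^{-2}$. Since $|1-t^2|\ge|1-|t||$, each projection of $\nu$ has total variation at most $K'h^{(k+1)/2}$. In particular this bounds $|\nu(R^k)|$.

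The distribution $Q=(P+\nu)/(1+\nu(R^k))$ therefore has $d(P,Q)\le K'h^{(k+1)/2}$. On the other hand, for the unit ball $B$,
$$\nu(B)=\tfrac12k|B|\,h\int_{-1}^0f+O(h^2).$$
As $(k+1)/2>1$, it follows that $|Q(B)-P(B)|\ge ch$ for small $h$. Choose $h$ so that $K'h^{(k+1)/2}=\delta$. ∎

Part (b) extends to finite mixtures of such densities on flats. If the largest flat has dimension $j\ge1$, then $\omega_P(\delta)=O(\delta^{2/(j+1)})$. Indeed, merge components on the same flat. By (3), the restriction of $Q$ to $S_{im}$ has mass $\alpha_i+O(\delta)$, and after normalization it is within $O(\delta)$ of $P^i$ on half-spaces. Part (b) then applies inside each flat of dimension at least 2, and the convex subsets of a line are intervals. Thus $\omega_P(\delta)=O(\delta)$ for the uniform law on the sides of a triangle.

## 5. Singular distributions

Points are in *convex position* if none lies in the convex hull of the others. Let $L_n$ be the largest number of the points $X_1,\dots,X_n$ which are in convex position, and put $\lambda_n=EL_n/n$. Note that $\lambda_n\ge1/n$.

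A polytope remains convex when its vertices are removed. So if $P$ has no atoms, and $V$ is a finite set in convex position, then
$$\Delta(P,Q)\ge\tfrac12Q(V).\tag{11}$$
In particular $L_n/n\le2\Delta(P,P_n)$.

A *slab* of width $r$ is the closed region between two parallel hyperplanes at distance $r$.

**THEOREM 3.** *Let $n\ge2$.*

(a) *Suppose that every slab of width $r$ has $P$-probability at most $1/n$, and that $P\{|x|>R\}\le1/n$, where $R\ge2r>0$. Then*
$$\omega_P(1/n)\le K\log^2(R/r)\,\lambda_n .$$

(b) *If $P$ has no atoms, then $\omega_P(\delta_n)\ge\lambda_n/32$, where $\delta_n=K(\log n/n)^{1/2}$. When $k=2$, the same holds with $\delta_n=K\log n/n$.*

PROOF. (a) Write $\Lambda=\log(R/r)$, and let $d(P,Q)\le1/n$. Two estimates involving $\lambda_n$ are needed.

First, for every compact convex set $B$,
$$P\{x\in B:\rho(x,\partial B)\le r\}\le e\lambda_n.\tag{12}$$
A point $x$ of this strip is within $r$ of a supporting hyperplane. So it lies in a closed half-space whose intersection with $B$ is contained in a slab of width $r$. Given $X_i=x$, no other observation falls in this intersection with probability at least $(1-1/n)^{n-1}\ge1/e$. In that case $X_i$ is outside the convex hull of the other observations in $B$. The observations with this property are in convex position, and (12) follows on taking expectations.

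Second, consider finitely many of the $\phi_i$ of Lemma 3 which come from a packing of one convex set, with volumes $|M_i|$ between $r^k/K$ and $KR^k$. Then
$$\sum(P\phi_i-Q\phi_i)\le K\Lambda\lambda_n.\tag{13}$$
To prove this, note that $P\phi_i-Q\phi_i\le\min\{P(U_i),K/n\}$, by Lemma 2 and because $Q\phi_i\ge0$. The volumes fall into at most $K\Lambda$ dyadic ranges. By Lemma 4(a), the $U_i$ therefore fall into at most $K\Lambda$ separated families. Choosing one observation from each occupied member of a separated family gives points in convex position. So, summing over one such family,
$$EL_n\ge\sum\big[1-(1-P(U_i))^n\big]\ge\frac n2\sum\min\{P(U_i),1/n\}.$$
This proves (13).

Let $W=[-R,R]^k$. Its complement is a union of $2k$ half-spaces, and so has probability at most $K/n$ under both $P$ and $Q$. It is therefore enough to consider nonempty convex sets $C\subset W$.

To bound $P(C)-Q(C)$, use the partition of the interior of $C$, if this is nonempty. Let $I$ consist of those $i$ for which $U_i$ contains a point at distance at least $r$ from $\partial C$. By (6), each such $M_i$ contains a ball of radius $4r/5$, so $I$ is finite and (13) applies. By (12),
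$$P(C)\le e\lambda_n+\sum_IP\phi_i,\qquad\text{while}\qquad Q(C)\ge\sum_IQ\phi_i .$$
Hence $P(C)-Q(C)\le K\Lambda\lambda_n$.

To bound $Q(C)-P(C)$, use the exterior partition, with $g=\rho(\cdot,C)$. Now let $I$ consist of those $i$ for which $U_i$ meets $W\cap\{g\ge r\}$. For these, $4r/5\le g(x_i)\le KR$, and $M_i$ lies between balls of radii $g(x_i)$ and $KR$. Divide $I$ into at most $K\Lambda$ classes of the form $h\le g(x_i)<2h$. By (7), each class is a finite packing of $C^{4h}$. So (13) gives
$$\sum_I(P\phi_i-Q\phi_i)\le K\Lambda^2\lambda_n .$$

If $x\in C^r-C$, there is a unit vector $u$ with $u\cdot x\ge u\cdot y$ for all $y\in C$, and then $x+ru\notin C^r$. Thus $x$ is within $r$ of $\partial C^r$, and $P(C^r-C)\le e\lambda_n$ by (12). It follows that
$$1-P(C)\le\frac1n+e\lambda_n+\sum_IP\phi_i,\qquad\text{while}\qquad1-Q(C)\ge\sum_IQ\phi_i .$$
Hence $Q(C)-P(C)\le K\Lambda^2\lambda_n$, which proves (a).

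(b) Since $1\le L_n\le n$, some sample satisfying (1), and (2) if $k=2$, contains $L\ge EL_n-\frac12\ge n\lambda_n/2$ points in convex position. The first assertion follows from (11) with $Q=P_n$.

Now let $k=2$, and let $b$ be the least integer which is at least $3$ and at least $2K_0\log n$. It suffices to find $Q$ with $d(P,Q)\le b/(2n)$ and $\Delta(P,Q)\ge L/(16n)$. If $L<6b$, mix $P$ with a point mass of weight $L/(12n)$.

Suppose $L\ge6b$. The following use of triangles is borrowed from Pach and Solymosi (1998). From the convex $L$-gon take $\lfloor L/b\rfloor$ disjoint blocks of $b$ consecutive vertices. In all but at most two blocks, the exterior angles at the inner vertices add up to less than $\pi$. Such a block lies in the triangle bounded by its chord and the lines through its first and last edges. This gives triangles $T_1,\dots,T_m$, with $m\ge L/b-3\ge L/(2b)$. By (2), $P(T_i)\ge b/(4n)$.

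The triangles are separated. For if the inner vertices of block $j$ are replaced by the apex of $T_j$, the result is again a convex polygon. When $i\ne j$, the chord of block $i$ is a diagonal of this polygon, and all three vertices of $T_j$ lie strictly on the side away from $T_i$. In particular no line meets three of the triangles.

Form $Q$ by moving mass $b/(4n)$ from each $T_i$ to a single point of $T_i$. The probability of a half-plane is affected only by the triangles which meet its boundary, so $d(P,Q)\le b/(2n)$. The chosen points are in convex position and carry mass $mb/(4n)\ge L/(8n)$. By (11), $\Delta(P,Q)\ge L/(16n)$. ∎

Call $P$ *regular* if there are $A\ge1$ and $a>0$ such that every slab of width $r$ has probability at most $Ar^a$, and $P\{|x|>R\}\le AR^{-a}$, for all $r,R>0$. No density is required. The uniform law on a circle is regular, for example, although it fails (F). Define
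$$\gamma=\liminf_{\delta\to0}\frac{\log\omega_P(\delta)}{\log\delta},\qquad\sigma=\limsup_{n\to\infty}\frac{\log EL_n}{\log n}.$$
Thus $\gamma$ is the best Hölder exponent of $\omega_P$ at $0$.

**COROLLARY.** *Let $P$ be regular. Then $\omega_P(1/n)\le K'\lambda_n\log^2n$ for $n\ge2$, where $K'$ depends only on $k$, $A$ and $a$. Moreover*
$$\gamma=1-\sigma\quad\text{if }k=2,\qquad\qquad1-\sigma\le\gamma\le2(1-\sigma)\quad\text{if }k\ge3 .$$
*In every dimension, $\gamma>0$ if and only if the outer expectation of $\Delta(P,P_n)$ is $O(n^{-c})$ for some $c>0$.*

PROOF. Take $r=(An)^{-1/a}$ and $R=2(An)^{1/a}$ in Theorem 3(a). This gives the first assertion, and then $\gamma\ge1-\sigma$ since $\omega_P$ is monotone. The upper bounds on $\gamma$ follow from Theorem 3(b).

If $\gamma>0$, then (1) gives a power rate for $\Delta(P,P_n)$. Conversely a power rate gives $\sigma<1$, because $L_n/n\le2\Delta(P,P_n)$. ∎

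Apart from the logarithms, Theorem 3(a) cannot be improved in any dimension. The probability that $m$ uniform points in a convex body are in convex position is at most $(K'm^{-2/(k-1)})^m$ (Bárány, 2002). Hence $\Pr(L_n\ge m)\le(K'nm^{-(k+1)/(k-1)})^m$, and $\lambda_n=O(n^{-2/(k+1)})$. By Theorem 2, $n^{-2/(k+1)}$ is the exact order of $\omega_P(1/n)$ for this distribution.

Finally, some dependence on $R/r$ is necessary, as the following example in the spirit of Zaitsev (1994) shows. Let $P$ be the law of $e^{NV}\Theta$, where $V$ is uniform on $[0,1]$ and $\Theta$ is independent and uniform on the boundary of $[-1,1]^2$. Let $Q$ be $P$ conditioned on the first and third quadrants. Both laws are symmetric about $0$. For $|u|=1$ and $t>0$, each gives the half-plane $\{u\cdot x\ge t\}$ a probability which differs from $\frac12\Pr(NV\ge\log t)$ by at most $E\big|\log|u\cdot\Theta|\big|/N\le K/N$. Hence $d(P,Q)\le K/N$, although the two laws differ by $\frac14$ on the first quadrant.

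Now let $m=\lceil n^{1/2}\rceil$. Divide the support into $m^2$ cells of equal probability by $m$ rays and $m+1$ concentric squares. These lie on at most $5m+4$ lines, so almost surely the boundary of any convex polygon spanned by sample points meets at most $Km$ cells. The expected largest cell count is at most $K\log n$. Thus $\lambda_n\le Kn^{-1/2}\log n$ for every $N$, whereas $\omega_P(1/n)\ge\frac14$ once $N\ge Kn$.
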